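# A Short Proof of Convergence of the Proximal Point Method on Finslerian Manifolds

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider the exact proximal point method for a $C^1$ function on a Finslerian manifold. We prove that, if the function has the Kurdyka–Łojasiewicz property at an accumulation point of the iterates, then the sequence has finite length and converges to that point. The limit is critical when the proximal parameters are bounded away from zero. This contains the main theorem of Cruz Neto, Oliveira, Soares and Soubeyran. The proof rests on minimizing one auxiliary continuous function over a compact ball. It uses no gradient estimate at the iterates, no concavity of the desingularizing function, no error bound theorem and no curvature assumption. As an application, we bound the time that an agent moving at constant speed needs to reach the limit.

**Keywords** Proximal algorithms · Finslerian manifolds · Kurdyka–Łojasiewicz inequality · Finite length

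## 1 Introduction

### 1.1 The Cost of Reaching a Solution

An agent who improves a decision step by step must weigh each improvement against the effort that it costs. Proximal algorithms model this balance [1]. Since a change and its reversal may have different costs, Cruz Neto, Oliveira, Soares and Soubeyran [2] measured effort by a Finslerian distance. The total effort is then the length of the proximal sequence.

Their main theorem [2, Theorem 4.1] concerns a $C^1$ function that is bounded below on a Finslerian Hadamard manifold, with proximal parameters in an interval $[t_1,t_2]\subset\,]0,+\infty[$. It states that, if the Kurdyka–Łojasiewicz (KL) property holds at an accumulation point, then the sequence has finite length, its values converge to the value at that point, and the sequence converges to that point, which is critical. Our aim is to give a simpler proof of this theorem.

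### 1.2 Proximal Algorithms and the KL Inequality

Earlier proofs of results of this kind follow two main routes.

The first is that of Attouch and Bolte [3] and Attouch, Bolte and Svaiter [4]. It combines four ingredients: a quadratic decrease of the values, a bound on the gradient at each iterate, the concavity of the desingularizing function, and a numerical inequality that decouples consecutive steps. An induction then keeps the iterates near the accumulation point. This is the route of [2], where it occupies four lemmas. In [5], Bento et al. obtained convergence of bounded sequences on Riemannian manifolds without a sign condition on the curvature. The most concise version that we know is due to Lewis and Tian [6, Theorems 5.4 and 6.5]. It retains all four ingredients, and it avoids the induction by assuming a relatively compact sequence and the KL property at every point.

The second route is the closest to ours. In [7, Lemma 23 and Theorem 24], Bolte, Daniilidis, Ley and Mazet observed that a proximal step goes to a nearest point of a sublevel set. They deduced that the step is bounded by the decrease of the desingularized function; see [8, Sect. 4] for a version in metric spaces. This deduction is short because the work is done by the Lipschitz continuity of sublevel sets [7, Corollary 4], which comes from an error bound theorem of Azé and Corvellec [9], and so from Ekeland's principle. It also requires a symmetric distance and the KL inequality on a whole slice $[r_1<f<r_2]$. In [10, Theorem 1.6], Dello Schiavo, Maas and Pedrotti obtained the same estimate in complete metric spaces from a condition on a ball around the starting point, using a lemma of Ioffe [11] and properties of the resolvent.

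We take the nearest point observation and the form of the step estimate from [7]. Adding a distance to a truncated function is a standard device in the theory of error bounds [9, 11], and trapping a sequence near an accumulation point is classical [3, 4]. Our contribution is to combine these ideas so that a single minimization over a compact ball replaces both the error bound theorem and its localization. The resulting proof needs none of the four ingredients of the first route and none of the auxiliary theorems of the second. It works directly with an asymmetric distance and with the KL property at one point, and finite termination is not a separate case.

Sections 2 and 3 fix the notation. Section 4 contains the whole proof, Sect. 5 gives the application, and Sect. 6 discusses the scope of the argument.

## 2 Elements of Finslerian Geometry

Let $(M,F)$ be a connected, finite-dimensional Finslerian manifold without boundary; see [12, 13]. In particular, $F:TM\to\mathbb R_+$ is continuous, positively homogeneous on each tangent space, and positive on non-zero vectors. The distance $d(x,z)$ is the infimum of the lengths $\int F(\dot\gamma)\,dt$ of the piecewise smooth curves from $x$ to $z$. It satisfies the triangle inequality, but it need not be symmetric.

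The function $d$ is continuous, and the forward balls $\{z: d(x,z)<\rho\}$, $\rho>0$, form a neighborhood base at $x$ [12, Sect. 6.2]. Hence $\{z: d(x,z)\le\rho\}$ is compact for small $\rho$.

If $\gamma$ is a smooth curve with $\gamma(0)=z$ and $\dot\gamma(0)=w$, then the definition of $d$ gives

$$d\big(z,\gamma(t)\big)\le\int_0^tF\big(\dot\gamma(s)\big)\,ds=tF(w)+o(t),\qquad t\downarrow0. \tag{1}$$

We measure the asymmetry of $F$ at $z$ by

$$\kappa(z):=\max\{F(-v): v\in T_zM,\ F(v)=1\}.$$

The function $\kappa$ is continuous: in a chart, it is the maximum of $F_z(-v)/F_z(v)$ over the Euclidean unit sphere.

### 2.1 The Norm of the Gradient

Let $f:M\to\mathbb R$ be $C^1$. By the definition of the Finslerian gradient [13, Chap. 3], its norm is the dual norm of the differential:

$$F\big(\operatorname{grad}f(z)\big)=\max\{df_z(v): v\in T_zM,\ F(v)=1\}. \tag{2}$$

A point $z$ is critical iff $df_z=0$.

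## 3 The Kurdyka–Łojasiewicz Property

**Definition 3.1** A $C^1$ function $f$ has the KL property at $\tilde x$ iff there are $\eta>0$, a neighborhood $U$ of $\tilde x$ and a continuous function $\varphi:[0,\eta[\,\to\mathbb R_+$ such that

(i) $\varphi(0)=0$, and $\varphi$ is $C^1$ with $\varphi'>0$ on $]0,\eta[$;

(ii) every $z\in U$ with $f(\tilde x)<f(z)<f(\tilde x)+\eta$ satisfies

$$\varphi'\big(f(z)-f(\tilde x)\big)\,F\big(\operatorname{grad}f(z)\big)\ge1. \tag{3}$$

This is [2, Definition 3.1] without the requirement that $\varphi$ be concave.

## 4 Proximal Point Algorithm

Let $f:M\to\mathbb R$ be $C^1$, and let $\{\lambda_k\}$ be positive numbers. A proximal sequence is a sequence $\{x_k\}\subset M$ such that

$$x_{k+1}\in\arg\min_{z\in M}\Big\{f(z)+\frac1{2\lambda_k}d^2(x_k,z)\Big\},\qquad k\ge0. \tag{4}$$

The following standard fact shows that such sequences exist in the setting of [2]. The convergence proof does not use it.

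**Proposition 4.1** *If $M$ is forward geodesically complete and $\inf f>-\infty$, then the minimum in (4) is attained for every $x_k\in M$.*

*Proof* The set where the objective in (4) is at most $f(x_k)$ is closed and contains $x_k$. On this set, $d^2(x_k,\cdot)\le2\lambda_k(f(x_k)-\inf f)$. By the Hopf–Rinow theorem [12, Theorem 6.6.1], closed and forward bounded subsets of a forward geodesically complete manifold are compact. So the minimum is attained. □

### 4.1 Convergence

Let $\{x_k\}$ satisfy (4), and let $\tilde x$ be an accumulation point at which $f$ has the KL property, with data $U,\eta,\varphi$. After subtracting a constant, we may assume that $f(\tilde x)=0$.

Taking $z=x_k$ in (4) shows that $\{f(x_k)\}$ is non-increasing. A subsequence tends to $f(\tilde x)$, so

$$f(x_k)\downarrow0. \tag{5}$$

Fix $c>\kappa(\tilde x)$. Choose $\rho>0$ so small that the ball $B:=\{z: d(\tilde x,z)\le\rho\}$ is compact, lies in $U$, and has $f<\eta$ and $\kappa<c$ at all its points. Put $\psi:=c\varphi$ and, for all $k$ large enough that $f(x_k)<\eta$,

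$$V_k:=d(\tilde x,x_k)+\psi\big(f(x_k)\big).$$

**Lemma 4.1** *If $V_k<\rho$, then*

$$d(x_k,x_{k+1})\le\psi\big(f(x_k)\big)-\psi\big(f(x_{k+1})\big). \tag{6}$$

*Proof* Write $x=x_k$ and $y=x_{k+1}$, so that $x\in B$ and $0\le f(y)\le f(x)$. Let $z$ minimize, over $B$, the continuous function

$$h:=d(x,\cdot)+\psi\big(\max\{f(\cdot),f(y)\}\big).$$

Then $d(x,z)\le h(z)\le h(x)=\psi(f(x))$. Hence $d(\tilde x,z)\le V_k<\rho$, and $z$ is interior to $B$.

Suppose that $f(z)>f(y)$. Then $0<f(z)<\eta$, and $h=d(x,\cdot)+\psi\circ f$ near $z$. By (2) and (3), there is $v\in T_zM$ with $F(v)=1$ and $d(\psi\circ f)_z(v)\ge c$. Along a smooth curve with $\gamma(0)=z$ and $\dot\gamma(0)=-v$, the triangle inequality and (1) give

$$h\big(\gamma(t)\big)\le h(z)+t\big(F(-v)-c\big)+o(t),\qquad t\downarrow0.$$

Since $F(-v)\le\kappa(z)<c$, this contradicts the minimality of $z$.

Thus $f(z)\le f(y)$. Comparing $y$ with $z$ in (4) now gives $d(x,y)\le d(x,z)$, and therefore

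$$d(x,y)+\psi\big(f(y)\big)\le d(x,z)+\psi\big(f(y)\big)=h(z)\le\psi\big(f(x)\big).\qquad\square$$

**Theorem 4.1** *Let $(M,F)$ be a Finslerian manifold, let $f:M\to\mathbb R$ be $C^1$, and let $\{x_k\}$ satisfy (4) with $\lambda_k>0$. Assume that $f$ has the KL property, with function $\varphi$, at an accumulation point $\tilde x$ of $\{x_k\}$.*

(i) *We have $x_k\to\tilde x$, $f(x_k)\to f(\tilde x)$ and $\sum_{k=0}^{+\infty}d(x_k,x_{k+1})<+\infty$. More precisely, for every $c>\kappa(\tilde x)$ there is $k_0$ such that*

$$\sum_{j=k}^{+\infty}d(x_j,x_{j+1})\le c\,\varphi\big(f(x_k)-f(\tilde x)\big),\qquad k\ge k_0. \tag{7}$$

(ii) *If, in addition, $\lambda_k\ge t_1>0$ for all $k$, then $\tilde x$ is a critical point of $f$.*

*Proof* We keep the normalization and notation above. The values converge by (5).

(i) A subsequence of $\{V_k\}$ tends to $0$, so $V_{k_0}<\rho$ for some $k_0$. Whenever $V_k<\rho$, inequality (6) and the triangle inequality give $V_{k+1}\le V_k$. Hence $\{V_k\}_{k\ge k_0}$ is non-increasing, and (6) holds for all $k\ge k_0$. It follows that $V_k\to0$, so $x_k\to\tilde x$. Summing (6) gives (7).

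(ii) For every $z\in M$, (4) and (5) give $0\le f(x_{k+1})\le f(z)+d^2(x_k,z)/(2t_1)$. In the limit,

$$f(z)\ge-\frac1{2t_1}d^2(\tilde x,z).$$

Take $z=\gamma(t)$, where $\gamma$ is smooth, $\gamma(0)=\tilde x$ and $\dot\gamma(0)=w$. By (1), the right-hand side is $O(t^2)$ as $t\downarrow0$, so $df_{\tilde x}(w)\ge0$. Since $w$ is arbitrary, $df_{\tilde x}=0$. □

**Remark 4.1** Under the hypotheses of [2, Theorem 4.1], both (i) and (ii) apply, and they give all its conclusions. Non-positive curvature, simple connectedness, concavity of $\varphi$ and the upper bound $t_2$ are not needed. Completeness and the lower bound on $f$ serve only to produce the sequence. The passage to the limit in (ii) also appears in [2, Sect. 5.3], in the discussion of behavioral traps.

## 5 The Time Needed to Reach the Limit

Suppose, as in [2, Sect. 6.2], that the agent moves at a constant speed $\sigma>0$, so that step $j$ takes time $d(x_j,x_{j+1})/\sigma$. Dividing (7) by $\sigma$ gives the following bound, in which the proximal parameters do not appear explicitly.

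**Corollary 5.1** *Under the hypotheses of Theorem 4.1(i), let $c>\kappa(\tilde x)$. For all large $k$, the total time spent after reaching $x_k$ is at most $c\,\sigma^{-1}\varphi\big(f(x_k)-f(\tilde x)\big)$.*

The constant $c$ cannot, in general, be taken below $\kappa(\tilde x)$.

**Example 5.1** Let $M=\mathbb R$ and $a\ge1$. Put $F(v)=v$ for $v\ge0$ and $F(v)=a|v|$ for $v<0$, so that $\kappa\equiv a$. The function $f(x)=\frac12\max\{x,0\}^2$ has the KL property at $0$ with $\varphi(s)=\sqrt{2s}$. For $x_0>0$ and $\lambda_k=1$, iteration (4) gives $x_{k+1}=a^2x_k/(a^2+1)$. Hence $x_k\downarrow0$, and

$$\sum_{j=k}^{+\infty}d(x_j,x_{j+1})=a\,x_k=\kappa(0)\,\varphi\big(f(x_k)\big).$$

## 6 Conclusions

The main theorem of [2] follows from the existence of a minimum on a compact ball, one directional derivative and a telescoping sum. Part (i) uses only two properties of the iteration: the values do not increase, and $x_{k+1}$ is a point of $[f\le f(x_{k+1})]$ nearest to $x_k$. It therefore remains true when $d^2/(2\lambda_k)$ is replaced by any strictly increasing function of $d$, which may change at each step.

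The argument does rely on local compactness and on exact global minimization in (4). For inexact or explicit methods, the framework of [4, 6] remains the appropriate tool.

## References

1. Attouch, H., Soubeyran, A.: Local search proximal algorithms as decision dynamics with costs to move. Set-Valued Var. Anal. **19**(1), 157–177 (2011)
2. Cruz Neto, J.X., Oliveira, P.R., Soares, P.A. Jr., Soubeyran, A.: Proximal point method on Finslerian manifolds and the "effort–accuracy" trade-off. J. Optim. Theory Appl. **162**, 873–891 (2014)
3. Attouch, H., Bolte, J.: On the convergence of the proximal algorithm for nonsmooth functions involving analytic features. Math. Program. **116**(1–2), 5–16 (2009)
4. Attouch, H., Bolte, J., Svaiter, B.F.: Convergence of descent methods for semi-algebraic and tame problems: proximal algorithms, forward–backward splitting, and regularized Gauss–Seidel methods. Math. Program. **137**, 91–129 (2013)
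5. Bento, G.C., Cruz Neto, J.X., Oliveira, P.R.: A new approach to the proximal point method: convergence on general Riemannian manifolds. J. Optim. Theory Appl. **168**, 743–755 (2016)
6. Lewis, A.S., Tian, T.: The complexity of first-order optimization methods from a metric perspective. arXiv:2305.03208 (2023)
7. Bolte, J., Daniilidis, A., Ley, O., Mazet, L.: Characterizations of Łojasiewicz inequalities and applications. arXiv:0802.0826 (2008)
8. Lewis, A.S., Tian, T.: Identifiability, the KL property in metric spaces, and subgradient curves. arXiv:2205.02868 (2022)
9. Azé, D., Corvellec, J.-N.: Characterizations of error bounds for lower semicontinuous functions on metric spaces. ESAIM Control Optim. Calc. Var. **10**, 409–425 (2004)
10. Dello Schiavo, L., Maas, J., Pedrotti, F.: Local conditions for global convergence of gradient flows and proximal point sequences in metric spaces. arXiv:2304.05239 (2023)
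11. Ioffe, A.D.: Metric regularity and subdifferential calculus. Russ. Math. Surv. **55**(3), 501–558 (2000)
12. Bao, D., Chern, S.S., Shen, Z.: An Introduction to Riemann–Finsler Geometry. Graduate Texts in Mathematics, vol. 200. Springer, New York (2000)
13. Shen, Z.: Lectures on Finsler Geometry. World Scientific, Singapore (2001)
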